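\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\DO}{\mathrm{DO}}
\newcommand{\SDO}{\mathrm{SDO}}
\newcommand{\MAD}{\mathrm{MAD}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf A Central Limit Theorem for Elemental Projections
with an Application to Directional Outlyingness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine invariant measures of outlyingness are usually computed by
projecting $d$-variate data on elemental directions, which are the
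normals of hyperplanes through $d$ randomly chosen data points.
We determine the possible shapes of these projections in high
dimension. Take any $n$ points in general position, with $d$ and
$n-d$ large, such that the log distances to the hyperplane have a
bounded variance on average. We prove that most elemental projections
are then close to a gaussian scale mixture centered at the hyperplane.
The data are arbitrary otherwise: no independence, isotropy or
polynomial moments are required. For distributions whose standardized
projections have bounded densities and fourth moments, the exceptional
directions have exponentially small probability. For samples of size
$n\geq 3d$ from such distributions, the directional outlyingness
computed from subexponentially many elemental directions loses its
skewness adjustment and becomes a Stahel--Donoho outlyingness.
\end{abstract}

\section{Introduction}
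Many methods for detecting multivariate outliers work through
univariate projections. Examples are the Stahel--Donoho outlyingness
(SDO) of Stahel (1981) and Donoho (1982), the adjusted outlyingness (AO)
of Brys et al.\ (2005), and the directional outlyingness (DO) of
Rousseeuw, Raymaekers and Hubert (2018). The DO adapts to skewness by
using one scale $s_a$ above the median and another scale $s_b$ below
it. All three are suprema over directions, of which only finitely many
can be tried. The standard affine invariant choice is to use normals
of hyperplanes through $d$ random data points. We call these
{\it elemental directions}.

Rousseeuw et al.\ (2018) found that $s_a$ and $s_b$ approach each other
in most directions when the dimension and the sample size grow. As an
explanation they pointed to Diaconis and Freedman (1984), who showed
that most projections of high-dimensional data are nearly gaussian
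under suitable conditions. D\"umbgen and Zerial (2011) gave necessary
and sufficient conditions for this effect, whose general limit is a
gaussian scale mixture. However, these results concern directions that
are uniform on the sphere. Such a direction is a normalized gaussian
vector, and this is where the gaussian limit comes from. An elemental
direction is produced by the data, and its only random ingredient is
the choice of a subset.

Two kinds of results are available for elemental directions. When all
coordinates of all points are i.i.d.\ and subgaussian, Nguyen and Vu
(2016) showed that the normal vector resembles a uniform one. For
arbitrary data in general position, Wagner (2006) and Devroye and King
(2011) showed that the hyperplane nearly halves the data. To our
knowledge the shape of the projection has not been determined for
general data.

In this paper we prove a central limit theorem for the elemental
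projections of a fixed data set. Besides general position, it assumes
only that the logarithms of the distances to the hyperplane have a
bounded variance on average. This is an affine invariant condition on
the projections themselves, which keeps their mass from escaping to
zero or infinity. When $d$ and $n-d$ are large, it forces most
projections to be close to a centered gaussian scale mixture. In
particular they are nearly symmetric and unimodal, even when the data
are skewed or clustered.

Section 2 states the main results. Section 3 explains the mechanism
behind them in a series of lemmas. Section 4 applies the results to the
DO, and Section 5 concludes. All proofs are in the supplementary
material.

\section{The Shape of Elemental Projections}
\subsection{Fixed Data Sets}
Let $\bY=\{y_1,\ldots,y_n\}\subset\R^d$ be in general position, so that
no hyperplane contains $d+1$ of its points. Choose $d$ of the points
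uniformly without replacement, and let $h$ be a nonzero affine function
that vanishes on them. The {\it elemental projection} $\widehat F_h$ is
the empirical distribution of $h$ on the other $n-d$ points. We define
the {\it log spread} of the data as
\[
 \Lambda(\bY)=\E\,\Var_{t\sim\widehat F_h}(\log|t|),
\]
where $\E$ averages over the chosen subset.

Let $\cM$ be the set of laws of $\sigma Z$, where $Z$ is standard
gaussian and $\sigma>0$ is an independent random variable. The
Kolmogorov distance of a law $F$ to this set is
\[
 \Delta(F)=\inf_{G\in\cM}\,\sup_t|F(t)-G(t)|.
\]
Neither $\Lambda(\bY)$ nor $\Delta(\widehat F_h)$ depends on the
normalization of $h$, and both are affine invariant.

\begin{theorem}\label{th:main}
For every $B<\infty$ and $\varepsilon>0$ there is an $m$ such that the
following holds. If $\bY$ consists of $n$ points in general position in
$\R^d$, with $d\geq m$, $n-d\geq m$ and $\Lambda(\bY)\leq B$, then
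\[
 \E\,\Delta(\widehat F_h)\leq\varepsilon .
\]
The same is true for $n$ vectors in $\R^{d+1}$ of which any $d+1$ are
linearly independent, when $h$ is a linear form vanishing on $d$
randomly chosen vectors.
\end{theorem}

The first statement follows from the second by using the vectors
$(1,y_i)$. Note that the ratio $n/d$ is unrestricted, and that the
mixing distribution may depend on the chosen subset.

In outlier detection one does not want to assume anything about the
outliers. For $A\subset\bY$ let $\widehat F_{h,A}$ be the empirical
distribution of $h$ on the points of $A$ that were not chosen, where
the $d$ points are still drawn from all of $\bY$. Define
$\Lambda_A(\bY)$ from it as before. (If no points of $A$ remain, count
the variance as 0 and $\Delta$ as 1.)

\begin{corollary}\label{co:subset}
For every $B<\infty$ and $\varepsilon,\gamma>0$ there is an $m$ such
that $\E\,\Delta(\widehat F_{h,A})\leq\varepsilon$ whenever $\bY$ is in
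general position, $\min(d,n-d)\geq m$, $|A|\geq\gamma n$ and
$\Lambda_A(\bY)\leq B$.
\end{corollary}

Two large clusters with bounded log spread are thus projected around
the same center, however far apart they are.

Theorem~\ref{th:main} also describes the null vector of a random matrix
whose columns may have dependent and heavy-tailed entries.

\begin{corollary}\label{co:null}
Let $\lambda$ be a nonzero null vector of an $N\times(N+1)$ matrix with
i.i.d.\ columns, whose law gives mass zero to every proper subspace. If
$\E\log^2|\lambda_1/\lambda_2|$ stays bounded as $N\to\infty$, then the
empirical distribution $F$ of the entries of $\lambda$ satisfies
$\E\,\Delta(F)\to0$.
\end{corollary}

\subsection{Samples from a Distribution}
We say that a random vector $Y$ in $\R^d$ satisfies condition
$R(p,K)$, where $p>0$, if for every $v\neq0$ the variable $v^TY$ is a
nonconstant affine function of a variable $W$ with density at most $K$
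and $\E|W|^p\leq K$.

\begin{proposition}\label{pr:spread}
Under $R(p,K)$ there are $C,\theta>0$, depending only on $p$ and $K$,
such that every nonconstant affine function has a multiple $u$ with
$\Pr(|\log|u(Y)||>t)\leq Ce^{-\theta t}$ for all $t>0$. In particular,
for an i.i.d.\ sample $\bY$ the expectation of $\Lambda(\bY)$ is
bounded uniformly in $n$ and $d$.
\end{proposition}

All log-concave distributions with a density satisfy $R(4,K)$ with an
absolute $K$. They include the skew normal distributions simulated by
Rousseeuw et al.\ (2018). Vectors of i.i.d.\ coordinates with a bounded
density and a finite fourth moment, such as lognormal ones, satisfy
$R(4,K)$ with $K$ independent of $d$. This is because their unit linear
combinations have uniformly bounded densities (Rudelson and Vershynin,
2015). The multivariate Cauchy distribution satisfies $R(1/2,K)$.

With four moments the exceptional directions are exponentially rare.
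Let $F_h$ denote the law of $h(Y)$ for fixed $h$.

\begin{theorem}\label{th:exp}
For every $K<\infty$ and $\varepsilon>0$ there are $c>0$ and $d_0$ with
the following property. If $d\geq d_0$, $Y$ satisfies $R(4,K)$, and $h$
is a nonzero affine function vanishing at $d$ independent copies of
$Y$, then
\[
 \Pr\big(\Delta(F_h)>\varepsilon\big)\leq e^{-cd}.
\]
\end{theorem}

Mixtures are really needed in these results.

\begin{proposition}\label{pr:sharp}
Let $\E\log^2\sigma<\infty$, and let $\bY$ be a sample from the law of
$\sigma G$ with $G\sim N(0,I_d)$ independent of $\sigma$. Then
$\E\Lambda(\bY)$ is bounded. If $h$ has a unit gradient and
$\min(d,n-d)\to\infty$, then $\widehat F_h$ converges in probability to
the law of $\sigma Z$.
\end{proposition}

\section{Why Gaussian Mixtures Appear}
We will show that, given a small amount of information about $h$, its
value at a typical point is nearly gaussian. That information is too
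small to predict the sign of the value, so the gaussian must be
centered. Averaging over the points then gives a scale mixture.

From here on we work with linear forms. A distribution $P$ on $\R^k$,
$k\geq2$, is {\it regular} if it gives mass zero to every proper
subspace. Let $X,X',X_1,X_2,\ldots$ be i.i.d.\ from $P$, and put
\[
 h(x)=\det(X_1,\ldots,X_{k-1},x),\qquad
 \Lambda(P)=\tfrac12\E\log^2\Big|\frac{h(X)}{h(X')}\Big|,\qquad
 \Delta(P)=\E\,\Delta(F_h).
\]
Here $F_u$ denotes the image of $P$ under a form $u$. Norms and inner
products of functions are those of $L^2(P)$, and $I(\cdot\,;\cdot)$ is
mutual information. Limits refer to sequences of regular distributions
with $k\to\infty$.

\subsection{Two Bounds for Arbitrary Distributions}
The first lemma restates the subgaussian halving bound of Wagner (2006)
and Devroye and King (2011) in terms of information.

\begin{lemma}\label{le:sign}
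Let $u$ be a random form such that $\ker u$ is distributed as $\ker h$
conditioned on an event of probability $\pi>0$. For every random
variable $S$,
\[
 \E\int\big|\E[\sign u(x)\mid S]\big|\,dP(x)
 \leq 6\sqrt{\frac{I(u;S)+\log(1/\pi)+1}{k-1}}\;.
\]
\end{lemma}

To handle magnitudes we use a correlation that needs no moments:
\[
 \kappa(x,x')=\E\,\varphi(h(x),h(x'))
 \qquad\text{with}\qquad\varphi(a,b)=\frac{2ab}{a^2+b^2}\;.
\]
The next lemma extends the argument with $d+2$ points of Devroye and
King (2011).

\begin{lemma}\label{le:kernel}
On nonzero arguments, the kernels $\varphi$ and $\kappa$ are positive
semidefinite and equal 1 on the diagonal. The operator $\kappa$ on
$L^2(P)$ has norm at most $1/k$.
\end{lemma}

\subsection{Removing Local Structure}
Lemma~\ref{le:kernel} still allows each point to be strongly correlated
with a set of mass of order $1/k$. We remove this local structure by
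drawing some of the $k-1$ points first and passing to the quotient by
their span.

If $\Lambda(P)<\infty$ then $D=\log|\det(X_1,\ldots,X_k)|$ is square
integrable, as one sees by replacing its arguments one at a time by
independent copies. So it has an orthogonal decomposition
\[
 D=\sum_{A\subset\{1,\ldots,k\}}D_{|A|}(X_A),
\]
where each $D_j$ is symmetric and has mean zero in each of its $j$
arguments (Hoeffding, 1948). We call a sequence of distributions
{\it quiet} if $k^{j-1}\|D_j\|^2\to0$ for every fixed $j\geq2$.

\begin{lemma}\label{le:quiet}
Suppose that in arbitrarily high dimensions there are regular
distributions with $\Lambda(P)\leq B$ and $\Delta(P)\geq\varepsilon>0$.
Then there is a quiet sequence with $\Lambda(P)\leq4B/\varepsilon$ and
$\Delta(P)\geq\varepsilon/2$.
\end{lemma}

\begin{lemma}\label{le:deloc}
Every quiet sequence satisfies $k\iint\kappa^4\,dP\,dP\to0$.
\end{lemma}

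Lemma~\ref{le:deloc} rests on the positivity of logarithmic energy. In
a quiet sequence, drawing some of the points from a small cluster
hardly changes $\kappa$. But by Lemma~\ref{le:kernel} such draws
destroy the correlation inside the cluster, so there was little of it
to begin with.

\subsection{Conditional Normality}
We call a sequence of real random functions $v$ {\it diffuse} if
$\E\int v^4dP$ is bounded and, for every $\delta>0$, there are
nonrandom orthogonal projections $\Pi$ on $L^2(P)$ of rank $O(k)$ with
\[
 \iint\Pi(x,x')^4\,dP(x)\,dP(x')=o(k^3)
 \qquad\text{and}\qquad
 \limsup\E\|v-\Pi v\|^2\leq\delta .
\]
A sequence of random forms $u$ is {\it nearly diffuse} if, for every
$\eta\in(0,1)$, there are nonrandom sets $\Omega$ with
$P(\Omega)\geq1-\eta$, random variables $T$ with $I(u;T)\leq\eta k$,
and functions $u_T$ determined by $T$, such that $(u-u_T)1_\Omega$ is
diffuse. In the expression $u(X)$ the point $X$ is always independent
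of $u$.

\begin{lemma}\label{le:diffuse}
If $\Lambda(P)$ is bounded and $k\iint\kappa^4\,dP\,dP\to0$, then $h$
has a random multiple $u$ which is nearly diffuse and for which
$\log|u(X)|$ is bounded in probability.
\end{lemma}

\begin{lemma}\label{le:normal}
Let $v$ be diffuse, and let $v$ and $T$ be functions of a random
element $U$. Along a subsequence there are random variables $S$ with
$I(U;S)=o(k)$ such that
\[
 \E\int d_{BL}\Big(\mathcal L(v(x)\mid T,S),\,
 N(\mu(x),s^2(x))\Big)\,dP(x)\to0 .
\]
Here $\mu(x)$ and $s^2(x)$ are the conditional mean and variance of
$v(x)$, and $d_{BL}$ is the bounded Lipschitz distance.
\end{lemma}

The variable $S$ is chosen so that a little more information would
reveal nothing new. This idea is familiar from the pinning lemma of
Montanari (2008) and the measure decompositions of Eldan (2020). We
then derive Stein's equation by adding strong gaussian noise to $v$, a
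device suggested by the covering arguments of Lata{\l}a (2006).
Combining Lemmas~\ref{le:sign} and~\ref{le:normal} gives the criterion
used for both theorems.

\begin{lemma}\label{le:close}
Let $u$ be nearly diffuse, with $\log|u(X)|$ bounded in probability.
Suppose that $\ker u$ is distributed as $\ker h$ conditioned on an
event of probability $e^{-o(k)}$. Then $\Delta(F_u)\to0$ in
probability.
\end{lemma}

\section{Application to Directional Outlyingness}
Let $\rho(t)=\min(t^2/c^2,1)$ for a fixed $c>0$, and let $Z$ be
standard gaussian. The one-step M-scale of numbers
$r_1,\ldots,r_l\geq0$ is
\[
 s_0\Big(\frac{1}{l\,\E\rho(Z)}\sum_{i=1}^l\rho(r_i/s_0)\Big)^{1/2}
 \qquad\text{with}\qquad s_0=\frac{\med_i r_i}{\Phi^{-1}(0.75)}\;.
\]
Consider the absolute deviations of the projected data $v^Ty_i$ from
their median. The scales $s_a(v)$ and $s_b(v)$ are obtained by applying
this formula to the upper and to the lower half of the projected
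sample. Applying it to the whole sample gives the usual symmetric scale
$s(v)$, which starts from the MAD.

For a set $V$ of directions, $\DO_V(y)$ is the maximum over $v\in V$ of
$|v^Ty-\med_i v^Ty_i|$ divided by $s_a(v)$ or $s_b(v)$, according to
the side of the median on which $v^Ty$ lies. Let $\SDO_V(y)$ be the
same maximum with $s(v)$ on both sides.

\begin{corollary}\label{co:DO}
Fix $K$ and let $d\to\infty$. Let $\bY$ be an i.i.d.\ sample of size
$n\geq3d$ from a distribution satisfying $R(4,K)$, and let $V$ consist
of $e^{o(d)}$ random elemental directions. For every $\varepsilon>0$,
with probability tending to one,
\[
 (1-\varepsilon)\,\SDO_V(y)\leq\DO_V(y)\leq(1+\varepsilon)\,\SDO_V(y)
 \qquad\text{for all }y\in\R^d .
\]
\end{corollary}

This confirms the explanation suggested by Rousseeuw et al.\ (2018) for
the directions that their algorithm uses. It also strengthens it, since
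the two scales agree asymptotically in every one of the $250d$
directions, and no polynomial number of directions changes this. For
instance, data with i.i.d.\ lognormal coordinates are strongly skewed
along each axis, yet their computed DO is asymptotically an SDO.

\section{Conclusion}
For data in general position with bounded log spread, most elemental
projections are close to centered gaussian scale mixtures once $d$ and
$n-d$ are large. Under bounded densities and fourth moments the
exceptions are exponentially rare, so that subexponentially many
elemental directions do not reveal skewness. This is a statement about
the standard algorithm, and not about the exact supremum that defines
the DO.

Our proofs use compactness and give no explicit values for $m$ in
Theorem~\ref{th:main} or $c$ in Theorem~\ref{th:exp}. We do not know
whether the bound on the log spread can be dropped from
Theorem~\ref{th:main}.

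\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\begin{proof}[\textbf{Proof of Lemma \ref{le:sign}}]
Put $d=k-1$. For a measurable $s:\R^k\to\{-1,1\}$ let
$b(s,u)=\int s\,\sign u\,dP$. Note that $|b(s,u)|$ depends on $u$ only
through $\ker u$.

Fix $s$ and an integer $m\geq1$, and consider the vectors $s(X_i)X_i$
for $i\leq d+m$. The last $m$ lie on one side of the span of the first
$d$ with probability $\E[p^m+(1-p)^m]$, where $p=(1+b(s,h))/2$. In that
event the vectors generate the cone over a simplicial $d$-polytope with
at most $d+m$ vertices, and the first $d$ span a facet. By the upper
bound theorem (McMullen, 1970) such a polytope has at most
$\binom{m+\lfloor d/2\rfloor}{m}+\binom{m+\lceil d/2\rceil-1}{m}$
facets. Exchangeability gives
\[
 \E(1+|b(s,h)|)^m
 \leq2^{m+1}\binom{m+\lfloor d/2\rfloor}{m}\Big/\binom{m+d}{m}
 \leq2\prod_{i=1}^m\Big(1+\frac{i}{d+i}\Big)\leq2e^{m^2/d}.
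\]

Let $s_S(x)$ be the sign of $\E[\sign u(x)\mid S]$, taken as 1 at zero.
The quantity to be bounded is $\E\,b(s_S,u)$. The relative entropy of
the law of $(\ker u,S)$ with respect to
$\mathcal L(\ker h)\otimes\mathcal L(S)$ is at most
$I(u;S)+\log(1/\pi)=:J-1$. The variational inequality for relative
entropy and $\log(1+t)\geq t/2$ on $[0,1]$ yield
\[
 \tfrac m2\,\E|b(s_S,u)|\leq J+m^2/d .
\]
It remains to take $m=\lceil\sqrt{dJ}\,\rceil$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:kernel}}]
The first claim follows from
$\varphi(a,b)=2\int_0^\infty ae^{-ta^2}\,be^{-tb^2}dt$ and from the
fact that $h(x)\neq0$ a.s.\ for $x\neq0$.

The vectors $X_1,\ldots,X_{k+1}$ satisfy a relation
$\sum_i\lambda_iX_i=0$ with all $\lambda_i\neq0$. Let $h_{ij}$ be a
nonzero form that vanishes on all of them except $X_i$ and $X_j$. Then
$\lambda_ih_{ij}(X_i)+\lambda_jh_{ij}(X_j)=0$, so
$\varphi(h_{ij}(X_i),h_{ij}(X_j))=-\varphi(\lambda_i,\lambda_j)$. For
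$f\in L^2(P)$ and $f_i=f(X_i)$ we obtain
\[
 \sum_{i\neq j}f_if_j\,\varphi(h_{ij}(X_i),h_{ij}(X_j))
 =\sum_if_i^2-\sum_{i,j}f_if_j\,\varphi(\lambda_i,\lambda_j)
 \leq\sum_if_i^2 .
\]
Taking expectations gives
$(k+1)k\langle f,\kappa f\rangle\leq(k+1)\|f\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:quiet}}]
Take such a $P$ on $\R^N$, with Hoeffding kernels $D_j$. Then
$\Lambda(P)=\sum_{A\ni1}\|D_{|A|}\|^2$. Let $P_k$ be the image of $P$
in the quotient by the span of $X_{k+1},\ldots,X_N$. This is a random
regular distribution in dimension $k$, and its log determinant is $D$
with these arguments held fixed, up to an additive constant. Therefore
$\E\Lambda(P_k)=\Lambda(P)$ and $\E\Delta(P_k)=\Delta(P)$. By
orthogonality, the Hoeffding kernels $D_j^{(k)}$ of $P_k$ satisfy
\[
 \E\,q_j(k)=\sum_{A\ni1,\ |A\cap\{1,\ldots,k\}|=j}\|D_{|A|}\|^2,
 \qquad\text{where }\ q_j(k)=\binom{k-1}{j-1}\|D_j^{(k)}\|^2 .
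\]

Put $L=\lfloor\log_2(N-1)\rfloor$. If $A$ is uniform among the sets of
size $r+1\geq2$ containing 1, then $\xi=|A\cap\{2,\ldots,k\}|$ is
hypergeometric with mean $\lambda=r(k-1)/(N-1)$ and variance at most
$\lambda$. Markov's inequality, and Chebyshev's inequality when
$\lambda\geq2L$, give
\[
 \Pr(1\leq\xi\leq L)\leq\min(\lambda,4L/\lambda).
\]
Over the values $k=2^l+1$ these bounds sum to at most $8\sqrt L$,
whatever $r$ is. Hence there is an $l\in[L/2,L]$ for which
\[
 \E\sum_{j=2}^{L+1}q_j(k)\leq16B/\sqrt L .
\]
For this $k$ the sum exceeds $L^{-1/4}$ with probability tending to
zero. Moreover $\Pr(\Delta(P_k)\geq\varepsilon/2)\geq\varepsilon/2$ and
$\Pr(\Lambda(P_k)>4B/\varepsilon)\leq\varepsilon/4$. For large $N$ we
can thus select a realization of $P_k$ that meets all three bounds.
These realizations form the required sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:deloc}}]
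Write $\kappa(x,z)=\langle e_x,e_z\rangle$ with unit vectors $e_x$ in a
Hilbert space. The operator $\int e_x\otimes e_x\,dP$ has the same norm
as $\kappa$, so $\int\kappa(x,z)^2dP(x)\leq1/k$ for all $z\neq0$. Fix
$\varepsilon>0$ and put
\[
 A_z=\{x:|\kappa(x,z)|>\varepsilon\},\qquad
 p(z)=P(A_z)\leq\frac1{\varepsilon^2k}\;.
\]
Since $k\iint\kappa^4\leq\varepsilon^2+k\int p\,dP$, it suffices to
show that $k\int p\,dP\to0$. Suppose instead that
$k\int p\,dP\geq a>0$ along a subsequence.

{\it Step 1: small clusters.}
The set $G=\{z:p(z)\geq a/(2k)\}$ has $P(G)\geq a\varepsilon^2/2$. Draw
$z$ from $P(\cdot\mid G)$ and let $Q=P(\cdot\mid A_z)$, with density
$q_z$ relative to $P$. By the symmetry of $\kappa$,
\[
 q_z\leq2k/a\qquad\text{and}\qquad
 \E_z\,q_z(x)\leq\frac{2k\,p(x)}{a\,P(G)}\leq\frac4{a^2\varepsilon^4}\;.
\]
If $z'$ is an independent copy of $z$, then for fixed $j\geq2$
\[
 \|\E_z\,q_z^{\otimes j}\|^2=\E\langle q_z,q_{z'}\rangle^j
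 \leq(2k/a)^{j-1}\|\E_z\,q_z\|^2=O(k^{j-1}).
\]
By Cauchy--Schwarz and quietness, $\E_z\int D_j\,dQ^{\otimes j}\to0$.
For fixed $i\geq0$ define
\[
 \mathcal E_i=-\int D\,d\big[Q^{\otimes i}\otimes(Q-P)^{\otimes2}
 \otimes P^{\otimes(k-2-i)}\big]
 =-\sum_{j=2}^{i+2}\binom{i}{j-2}\int D_j\,dQ^{\otimes j}.
\]
It follows that $\E_z\,\mathcal E_i\to0$.

{\it Step 2: logarithmic energy.}
Let $\kappa_i$ be defined like $\kappa$, but with $i$ of the $k-1$
points drawn from $Q$ and the others from $P$. We claim that for all
linearly independent $x,x'$,
\begin{equation}\label{eq:energy}
 |\kappa_{i+1}(x,x')-\kappa_i(x,x')|^2\leq\mathcal E_i .
\end{equation}
Condition on $i$ points from $Q$ and $k-2-i$ points from $P$. The
quotient by their span is a plane, in which the images of $x$ and $x'$
a.s.\ form a basis. Use polar coordinates $(r,\theta)$ with respect to
this basis, and let $\nu$ be the image of $Q-P$. As a function of the
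two remaining points,
\[
 D=\text{const}+\log r+\log r'+\log|\sin(\theta-\theta')| .
\]
All terms are integrable. Indeed, by Fubini $D$ is integrable in one
point for two linearly independent positions of the other, which makes
$\log r$ integrable. Now $\nu$ has total mass zero and
$-\log|2\sin t|=\sum_{m\geq1}\cos(2mt)/m$. By Abel summation and
dominated convergence,
\[
 -\iint D\,d\nu\,d\nu
 =\sum_{m\geq1}\frac1m\Big|\int e^{2\mathrm im\theta}d\nu\Big|^2
 \geq\Big(\int\sin2\theta\,d\nu\Big)^2 .
\]
If the last point that defines $h$ has angle $\theta$, then
$\varphi(h(x),h(x'))=-\sin2\theta$. So
$\kappa_{i+1}(x,x')-\kappa_i(x,x')=-\E\int\sin2\theta\,d\nu$, and
Jensen's inequality proves \eqref{eq:energy}. In particular
$\mathcal E_i\geq0$.

{\it Step 3: contradiction.}
Fix $J$ with $1/(J+1)<\varepsilon^2$. By Steps 1 and 2 we can choose
$z\in G$ such that $\mathcal E_0,\ldots,\mathcal E_{J-1}$ tend to zero.
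Then $\kappa_J-\kappa\to0$ uniformly on linearly independent pairs. Let
$f(x)=\sign\kappa(x,z)$. On the one hand,
\[
 \iint f(x)f(x')\kappa(x,x')\,dQ\,dQ=\Big\|\int f(x)e_x\,dQ\Big\|^2
 \geq\Big(\int|\kappa(x,z)|\,dQ(x)\Big)^2\geq\varepsilon^2 .
\]
On the other hand, condition on the $k-1-J$ points from $P$ in the
definition of $\kappa_J$. In the quotient by their span, the image of
$Q$ is regular in dimension $J+1$. Apply Lemma~\ref{le:kernel} there to
the conditional $Q$-expectation of $f$ given the image point. This
shows that the same double integral with $\kappa_J$ is at most
$1/(J+1)$, which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:diffuse}}]
Let $\Lambda(P)\leq B$ and start from $u=h/\exp(\int\log|h|\,dP)$, so
that $\E\log^2|u(X)|\leq B$. Shrink $u$ by a positive factor on an
event of probability at most $1/k$, so that its coefficient vector is
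bounded for each $k$. Then $\log|u(X)|$ is bounded in probability, and
\begin{equation}\label{eq:tail}
 \Pr(|u(X)|>t)\leq B/\log^2t\qquad\text{for }t>1 .
\end{equation}
Fix $\eta\in(0,1)$ and put $\beta=2/\eta$.

{\it Step 1: the noise.}
We use an M-functional of scatter as in Kent and Tyler (1991). Minimize
\[
 \beta k\int\log(1+x^T\Gamma x)\,dP(x)-\log\det\Gamma
\]
over positive definite $\Gamma$. The integral is finite, because
$\log|h|\in L^2(P)$ a.s.\ and the realizations of $h$ span all forms.
By regularity and compactness there is a $\tau>0$ such that
$\Pr(|e^TX|\geq\tau)\geq3/4$ for all unit vectors $e$. The objective is
thus at least
$\frac32k\log(1+\tau^2\lambda_{\max}(\Gamma))-\log\det\Gamma$, so a
minimizer exists. With $\sigma^2(x)=x^T\Gamma x$ it satisfies
\begin{equation}\label{eq:scatter}
 \Gamma^{-1}=\beta k\int\frac{xx^T}{1+\sigma^2(x)}\,dP(x).
\end{equation}
Multiplying by $\Gamma$ and taking traces gives
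$\int\sigma^2/(1+\sigma^2)\,dP=1/\beta$. So $\Omega=\{\sigma\leq1\}$
has $P(\Omega)\geq1-\eta$. Let $g$ be an independent form with
coefficient vector $N(0,\Gamma)$, so that $g(x)\sim N(0,\sigma^2(x))$.

{\it Step 2: the information.}
For a bounded random vector $W$ and an independent standard gaussian
vector $G$, the formula of Guo, Shamai and Verd\'u (2005) reads
\[
 I(W;W+RG)=\int_R^\infty\E\big|W-\E[W\mid W+rG]\big|^2\,r^{-3}\,dr .
\]
Let $(u',g')$ be a conditionally independent copy of $(u,g)$ given
$u+rg$. Then $u-u'=r(g'-g)$. Taking $W=\Gamma^{-1/2}u$ and using
\eqref{eq:scatter} gives
\[
 I(u;u+Rg)=\frac{\beta k}2\int_R^\infty\E H_r\,\frac{dr}r,
 \qquad H_r=\frac{(u(X)-u'(X))^2}{r^2(1+\sigma^2(X))}
 =\frac{(g(X)-g'(X))^2}{1+\sigma^2(X)}\;.
\]
Since $g$ and $g'$ have the same law, $\E H_r^4$ is bounded by an
absolute constant. If $|u(X)|$ and $|u'(X)|$ are at most $\sqrt r$ then
$H_r\leq4/r$. By \eqref{eq:tail} and H\"older's inequality,
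\[
 \E H_r\leq4/r+C\,B^{3/4}(\log r)^{-3/2}\qquad\text{for }r>1 .
\]
This is integrable at infinity against $dr/r$. Hence there is an $R$,
independent of $k$, such that $T=u+Rg$ satisfies $I(u;T)\leq\eta k$.

{\it Step 3: the projection.}
Take $r=R$ and put $\xi=(u-u')1_\Omega=R(g'-g)1_\Omega$. Then
$\E\int\xi^4dP\leq48R^4$. Since
$(u-\E[u\mid T])1_\Omega=\E[\xi\mid u,T]$, by Jensen's inequality it
suffices to prove that $\xi$ is diffuse.

Fix $\delta>0$. Let $\psi(t)=t/(1+t^2/M^2)$ and
$\xi_M=(\psi(u)-\psi(u'))1_\Omega$. The function $\psi$ is 1-Lipschitz,
so $|\xi-\xi_M|\leq2|\xi|$, and also $|t-\psi(t)|\leq|t|^3/M^2$. By
\eqref{eq:tail} and the fourth moment bound, we can choose $M$
independent of $k$ with $\E\|\xi-\xi_M\|^2\leq\delta/4$.

Let $\kappa_\Omega(x,x')=1_\Omega(x)\kappa(x,x')1_\Omega(x')$. Since
$\psi(t)=\frac M2\varphi(t,M)$ and $\varphi(M,M)=1$, Cauchy--Schwarz
for the kernel $\varphi$ gives, for every $f\in L^2(P)$,
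\begin{equation}\label{eq:dom}
 \E\langle\xi_M,f\rangle^2\leq4\,\E\langle\psi(u)1_\Omega,f\rangle^2
 \leq M^2\langle f,\kappa_\Omega f\rangle .
\end{equation}
Put $\alpha=\delta/(4M^2)$, and let $\Pi$ project on the eigenfunctions
of $\kappa_\Omega$ with eigenvalue above $\alpha/k$. The trace of
$\kappa_\Omega$ is at most 1, so $\Pi$ has rank at most $k/\alpha$. We
can write $(k/\alpha)\kappa_\Omega=\Pi+\Theta$ with both kernels
bounded and positive semidefinite. Pointwise products of such kernels
are positive semidefinite, so they have nonnegative double integrals.
Expanding $(\Pi+\Theta)^4$ pointwise therefore gives
\[
 \iint\Pi^4\leq(k/\alpha)^4\iint\kappa^4=o(k^3).
\]
Finally, $\xi$ lies in the nonrandom space $V$ of forms multiplied by
$1_\Omega$, which has dimension at most $k$. Let $\Pi'$ project on
$(\mathrm{Id}-\Pi)V$, so that $\xi-\Pi\xi=\Pi'\xi$. Apply
\eqref{eq:dom} to an orthonormal basis of $(\mathrm{Id}-\Pi)V$ to get
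\[
 \E\|\xi-\Pi\xi\|^2\leq2\,\E\|\xi-\xi_M\|^2+2\,\E\|\Pi'\xi_M\|^2
 \leq\delta/2+2M^2\alpha=\delta .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:normal}}]
{\it Step 1: the choice of $S$.}
Let $f_0=v$ and $f_j=e^{\mathrm it_jv}$, where $t_1,t_2,\ldots$
enumerates the rationals. For a random variable $S$, possibly on an
extension of the probability space, put
\[
 \mathcal E(S)=\sum_{j\geq0}2^{-j}\,\E\big\|\E[f_j\mid T,S]\big\|^2,
 \qquad e_k(m)=\sup\{\mathcal E(S):I(U;S)\leq k/m\}.
\]
These numbers are uniformly bounded and nonincreasing in $m$. Pass to a
subsequence on which $e_k(m)\to e(m)$ for all integers $m\geq1$, and
let $e_*=\lim_me(m)$. Choose $m_k\to\infty$ so slowly that
$e_k(m_k)\to e_*$. Then choose $S$ with $I(U;S)\leq k/m_k$ and
$\mathcal E(S)\to e_*$, and put $\cG=\sigma(T,S)$.

If $I(U;S,S')=o(k)$ then $\limsup\mathcal E(S,S')\leq e_*$. By
Pythagoras' theorem this implies
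\begin{equation}\label{eq:sat}
 \E\big\|\E[f\mid\cG,S']-\E[f\mid\cG]\big\|^2\to0
\end{equation}
for every $f=f_j$. By continuity \eqref{eq:sat} holds for
$f=e^{\mathrm itv}$ with any real $t$.

Put $v_0=v-\mu$ and $\chi_x(t)=\E[e^{\mathrm itv_0(x)}\mid\cG]$. We
will prove that for every $t$,
\begin{equation}\label{eq:stein}
 \E\int\big|\chi_x'(t)+t\,s^2(x)\chi_x(t)\big|\,dP(x)\to0 .
\end{equation}
Fix $t$ and $\delta>0$, and take $\Pi$ as in the definition of a
diffuse sequence. Then $\tilde v=\Pi v_0$ satisfies
$\limsup\E\|v_0-\tilde v\|^2\leq\delta$. Since
$\int\Pi(x,x)\,dP=O(k)$, there is a constant $L$ such that
$\Omega_L=\{x:\Pi(x,x)\leq Lk\}$ has mass at least $1-\delta$. Let $w$
be any $\cG$-measurable complex random function with
$|w|\leq1_{\Omega_L}$, and put
\[
 F=we^{\mathrm itv_0},\qquad\tilde F=we^{\mathrm it\tilde v}.
\]

{\it Step 2: a coarse description of $\tilde F$.}
Let $\mathcal T$ be the operator with kernel $\Pi(x,x')^2/k$ on
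$\Omega_L\times\Omega_L$. It is positive semidefinite. Its row
integrals are at most $L$, so its norm is at most $L$. Its squared
Hilbert--Schmidt norm is at most $k^{-2}\iint\Pi^4=o(k)$. For each
$\alpha>0$ it thus has only $o(k)$ eigenvalues above $\alpha$.
Partition the unit ball in the span of their eigenfunctions into pieces
of diameter $\alpha$, and let $\alpha\to0$ slowly. This splits the unit
ball of complex $L^2(P)$ into $e^{o(k)}$ cells whose diameters in the
seminorm $\langle f,\mathcal Tf\rangle^{1/2}$ tend to zero uniformly.

Let $S'$ be the cell containing $\tilde F$, and put
$F^\circ=\E[\tilde F\mid\cG,S']$. Then $I(U;S,S')=o(k)$. As $F^\circ$
lies in the closed convex hull of the cell,
\begin{equation}\label{eq:cell}
 \E\langle\tilde F-F^\circ,\mathcal T(\tilde F-F^\circ)\rangle\to0 .
\end{equation}
Now $F$ is $e^{\mathrm itv}$ times a bounded $\cG$-measurable function,
and $|F-\tilde F|\leq|t|\,|v_0-\tilde v|$. So \eqref{eq:sat} also gives
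\begin{equation}\label{eq:Fcirc}
 \limsup\E\big\|F^\circ-\E[F\mid\cG]\big\|^2\leq t^2\delta .
\end{equation}

{\it Step 3: strong noise.}
Let $\gamma$ be a centered gaussian function with covariance
$\Sigma=\Pi/k$, independent of everything else. For $\tau>0$ put
$z=\tilde v+\tau\gamma$ and $a=t^2\tau^2$. Define $r$ by
\[
 \exp\big(\mathrm it\tau\gamma(x)+a\Sigma(x,x)/2\big)
 =1+\mathrm it\tau\gamma(x)+r(x).
\]
Then $\E\,r(x)\overline{r(x')}=e^{a\Sigma(x,x')}-1-a\Sigma(x,x')$. On
$\Omega_L\times\Omega_L$ we have $|\Sigma|\leq L$, so this is at most
$a^2e^{aL}\Sigma(x,x')^2$ in absolute value. The function
$H(x)=w(x)\exp(\mathrm itz(x)+a\Sigma(x,x)/2)$ satisfies
\begin{equation}\label{eq:noise}
 H-\mathrm itF^\circ z=(\tilde F-\mathrm itF^\circ\tilde v)
 +\mathrm it\tau(\tilde F-F^\circ)\gamma+\tilde Fr .
\end{equation}
After applying $\Pi$ the last two terms are negligible. Indeed,
$\E\|\Pi((\tilde F-F^\circ)\gamma)\|^2$ equals the left side of
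\eqref{eq:cell}, and
\[
 \E\|\Pi(\tilde Fr)\|^2\leq\frac{a^2e^{aL}}{k^2}\iint|\Pi|^3
 \leq\frac{a^2e^{aL}}{k^2}\Big(\iint\Pi^2\Big)^{1/2}
 \Big(\iint\Pi^4\Big)^{1/2}\to0,
\]
because $\iint\Pi^2$ is the rank of $\Pi$. So the functions
\[
 b=\Pi(\tilde F-\mathrm itF^\circ\tilde v)
 \qquad\text{and}\qquad b'=\Pi(H-\mathrm itF^\circ z)
\]
satisfy $\E\|b-b'\|^2\to0$ for each fixed $\tau$. The same then holds
for some sequence $\tau=\tau_k\to\infty$. For that sequence, comparing
the conditional law of $z$ with the law of $\tau\gamma$ gives
\[
 I(U;z\mid S,S')\leq k\,\E\|\tilde v\|^2/(2\tau^2)=o(k).
\]
By \eqref{eq:sat} we get $\E\|\E[v_0\mid\cG,S',z]\|^2\to0$. The
function $b'$ is determined by $(\cG,S',z)$, and $\E\|b'\|^2$ is
bounded since $\|b\|\leq1+|t|\,\|v_0\|$. Hence
$\E\int v_0b'\,dP\to0$, and therefore
\[
 \E\int v_0b\,dP
 =\E\int\big(\tilde v\tilde F-\mathrm it\,\tilde v^2F^\circ\big)dP\to0.
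\]

{\it Step 4: Stein's equation.}
In the last integral replace $\tilde v$ by $v_0$ and $\tilde F$ by $F$,
and then $F^\circ$ by $\E[F\mid\cG]$. By Cauchy--Schwarz and
\eqref{eq:Fcirc} the limiting error is at most $C\sqrt\delta$, where
$C$ depends only on $t$ and the bound on $\E\int v^4dP$. Conditioning
on $\cG$ gives
\[
 \limsup\Big|\E\int w(x)\big(\chi_x'(t)+t\,s^2(x)\chi_x(t)\big)dP(x)\Big|
 \leq C\sqrt\delta .
\]
Choose $w$ to cancel the phase of the bracket on $\Omega_L$. The
complement of $\Omega_L$ contributes $O(\sqrt\delta)$ to
\eqref{eq:stein}, again by Cauchy--Schwarz. Since $\delta$ was
arbitrary, \eqref{eq:stein} follows.

Differentiating $e^{t^2s^2/2}\chi_x(t)$ shows that for $t\geq0$
\[
 \big|\chi_x(t)-e^{-t^2s^2(x)/2}\big|
 \leq\int_0^t\big|\chi_x'(y)+y\,s^2(x)\chi_x(y)\big|\,dy .
\]
By dominated convergence, the average of the left side under $\E\int$
tends to zero for every $t$. Both laws have variance $s^2(x)$, and
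$\E\int s^2dP$ is bounded. Smoothing them with a small gaussian and
using Fourier inversion gives the statement about $d_{BL}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:close}}]
By tightness we may pass to a subsequence on which $F_u$ converges in
distribution to a random law $F$, which a.s.\ has no atom at zero. Let
$\overline\cM$ be the set of laws of $\sigma Z$ with $\sigma\geq0$. It
is convex and weakly closed. If $F\in\overline\cM$ a.s., then
$F\in\cM$ a.s. Weak convergence to a continuous distribution function
is uniform, so in that case $\Delta(F_u)\to0$ in probability.

Otherwise the support of the law of $F$ contains a point outside
$\overline\cM$. Separate it from $\overline\cM$ by the Hahn--Banach
theorem. This gives an $a>0$ and a Lipschitz function $f$ with
$|f|\leq1$ such that $\E f(sZ)\leq0$ for all $s\geq0$, while the event
$A=\{\int f(u)\,dP>a\}$ has probability at least $a$ for large $k$.

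Fix $\eta$, and take $\Omega$, $T$ and $u_T$ as in the definition of a
nearly diffuse sequence. Apply Lemma~\ref{le:normal} to
$(u-u_T)1_\Omega$, with $U=(u,T)$ and with $(T,1_A)$ in the role of
$T$. We obtain $S$ with $I(u;T,1_A,S)\leq\eta k+o(k)$. Let $\nu_x$ be
the conditional law of $u(x)$ given $(T,1_A,S)$. Since $u_T$ is
determined by $T$, there are gaussian laws $\gamma_x=N(m_x,s_x^2)$ with
$\E\int_\Omega d_{BL}(\nu_x,\gamma_x)\,dP\to0$.

The average mass that $\nu_x$ gives to $[-t,t]$ is
$\Pr(|u(X)|\leq t)$, whose limit superior tends to zero with $t$. We
can therefore approximate the sign function by Lipschitz functions, and
Lemma~\ref{le:sign} yields
\[
 \limsup\E\int_\Omega\Big|\int\sign\,d\gamma_x\Big|\,dP(x)\leq6\sqrt\eta .
\]
The total variation distance between $N(m,s^2)$ and $N(0,s^2)$ is
$2\Phi(|m|/2s)-1$. This is at most $|\E\sign(m+sZ)|$, and the latter
bound also holds for $s=0$. Hence
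$\int f\,d\gamma_x\leq2|\int\sign\,d\gamma_x|$, and
\[
 a^2\leq\E\Big[1_A\int f(u)\,dP\Big]
 =\E\Big[1_A\iint f\,d\nu_x\,dP(x)\Big]\leq\eta+12\sqrt\eta+o(1).
\]
This is impossible for small $\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
Suppose that the linear statement fails. Then there are configurations
with $\min(d,n-d)\to\infty$, $\Lambda\leq B$ and
$\E\Delta(\widehat F_h)>\varepsilon$. We first turn these into regular
distributions.

Fix $N\geq2$ and put the $n$ vectors in random order. Take the quotient
by the first $d+1-N$ vectors and use the next $N$ as its basis. The
remaining vectors become an exchangeable sequence
$Z_1,\ldots,Z_{n-d-1}$ in $\R^N$.

Consider two determinants of $d+1$ of the original vectors, taken at
prescribed positions in the random order, that differ in one vector.
Up to sign, their ratio is distributed as the ratio of the values of
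$h$ at two distinct random vectors off the hyperplane. The logarithm of
its absolute value thus has second moment
$2\Lambda\,(n-d)/(n-d-1)\leq2B+o(1)$. By Cramer's rule each coordinate
of $Z_1$ is such a ratio, and $\det(Z_1,\ldots,Z_N)$ is a product of
$N$ such ratios.

It follows that, along a subsequence, the empirical distribution of the
$Z_i$ converges in law to a random distribution $P$ on $\R^N$. Sampling
with and without replacement are asymptotically the same, so
$Z_1,\ldots,Z_{N+1}$ converge jointly with it to an i.i.d.\ sample from
$P$. Since $\log|\det(Z_1,\ldots,Z_N)|$ is tight, the limiting
determinant is a.s.\ nonzero. Hence $P$ is a.s.\ regular. Fatou's lemma
gives $\E\Lambda(P)\leq B$.

The first $d+1-N$ vectors together with those corresponding to
$Z_1,\ldots,Z_{N-1}$ form a uniform $d$-subset. Its elemental
projection differs by $O(N/(n-d))$ in total variation from the image of
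the empirical distribution under $\det(Z_1,\ldots,Z_{N-1},\cdot)$. The
functional $\Delta$ is bounded, and it is weakly upper semicontinuous
because all $G\in\cM$ are continuous. Therefore
$\E\Delta(P)\geq\varepsilon$. As in the proof of Lemma~\ref{le:quiet},
some realization satisfies $\Lambda(P)\leq4B/\varepsilon$ and
$\Delta(P)\geq\varepsilon/2$.

This holds for every $N$. Lemma~\ref{le:quiet} now provides a quiet
sequence with bounded $\Lambda(P)$ and $\Delta(P)\geq\varepsilon/4$.
But Lemmas~\ref{le:deloc}, \ref{le:diffuse} and~\ref{le:close} show
that $\Delta(P)\to0$ for such a sequence, which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:subset}}]
Use the vectors $(1,y_i)$, and let $d'$ be the number of chosen points
in $A$. Condition on the chosen points outside $A$ and take the
quotient by their span. The points of $A$ become vectors in
$\R^{d'+1}$, any $d'+1$ of which are independent, and a uniform
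$d'$-subset of them is chosen. The numbers $d'$ and $|A|-d'$ are
hypergeometric with means at least $\gamma m$, so both tend to infinity
in probability with $m$. The conditional log spread exceeds
$3B/\varepsilon$ with probability at most $\varepsilon/3$. Now apply
Theorem~\ref{th:main} with the parameters $3B/\varepsilon$ and
$\varepsilon/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:null}}]
Extend the matrix to $2N$ i.i.d.\ columns. Its null space has dimension
$N$. The $2N$ coordinate functionals are vectors in the dual of this
space. Any $N$ of them are independent, because no nonzero null vector
is supported on $N$ coordinates. A linear form vanishing on $N-1$ of
them is a null vector of the other $N+1$ columns. So an elemental
projection of this configuration is distributed as $F$, up to scale.
The expected log spread is at most
$\frac12\E\log^2|\lambda_1/\lambda_2|$. Markov's inequality and
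Theorem~\ref{th:main} finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:spread}}]
Some multiple of the function has the form $u(Y)=(W+m)/(1+|m|)$ with
$m\in\R$. Then $|u(Y)|\leq1+|W|$, so $\Pr(|u(Y)|>r)\leq Cr^{-p}$. For
$r\leq1/2$ the density bound and Markov's inequality give
\[
 \Pr(|u(Y)|<r)\leq\min\big(2Kr(1+|m|),\,C(1+|m|)^{-p}\big)
 \leq C'r^{p/(1+p)} .
\]
This proves the tail bound. Given the $d$ chosen points, the others are
i.i.d. The expected empirical variance of $\log|h|$ on them is at most
its population variance, which is bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:exp}}]
If the statement fails, there is a sequence with $d\to\infty$ for which
the event $\{\Delta(F_h)>\varepsilon\}$ has probability $e^{-o(d)}$.
Let $P$ be the law of $(1,Y)$, which is regular on $\R^k$ with $k=d+1$.
Let $u$ be $h/\|h\|$ conditioned on that event.

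A variable $W$ with density at most $K$ has variance at least
$1/(12K^2)$. So under $R(4,K)$ the $L^2$ and $L^4$ norms of $W+m$ are
both comparable to $1+|m|$. It follows that $\int f^4dP\leq C\|f\|^4$
for all forms $f$. By the preceding proof it also follows that
$\log|u(X)|$ is bounded in probability.

Let $\Pi$ project on the space of forms, with orthonormal basis
$f_1,\ldots,f_k$. Each $\Pi(x,\cdot)$ is a form with squared norm
$\Pi(x,x)$, so
\[
 \iint\Pi^4\leq C\int\Pi(x,x)^2dP=C\sum_{i,j}\int f_i^2f_j^2\,dP
 \leq C^2k^2 .
\]
Since $\Pi u=u$, the sequence $u$ is diffuse, and hence nearly diffuse
with a constant $T$. Lemma~\ref{le:close} gives $\Delta(F_u)\to0$,
which contradicts $\Delta(F_u)>\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:sharp}}]
Here $F_h$ is the law of $\sigma Z+m$, where $m=h(0)$. The variable
$\log|\sigma Z+m|-\log\max(\sigma,|m|)$ has a second moment bounded by
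an absolute constant, and
$\Var\log\max(\sigma,|m|)\leq\Var\log\sigma$. This bounds
$\E\Lambda(\bY)$. Orient $h$ so that $m\geq0$. Lemma~\ref{le:sign} with
a constant $S$ gives $\E\sign(\sigma Z+m)\to0$, so $m\to0$ in
probability. Finally $\widehat F_h-F_h\to0$ uniformly in probability,
since $n-d\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:DO}}]
Normalize each elemental function $h$ in $L^2$ of the population. Given
its $d$ defining points, $\widehat F_h$ is the empirical law of $n-d$
independent draws from $F_h$. By the Dvoretzky--Kiefer--Wolfowitz
inequality it is further than $t$ from $F_h$ in Kolmogorov distance
with probability at most $2e^{-2(n-d)t^2}$. Theorem~\ref{th:exp} and a
union bound thus give $t_d\to0$ such that, with probability tending to
one, all directions in $V$ satisfy $\Delta(F_h)\leq t_d$ and
$\sup|\widehat F_h-F_h|\leq t_d$.

It suffices to show that $s_a/s\to1$ and $s_b/s\to1$ along every
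sequence of projected samples obeying these two bounds. The laws $F_h$
are tight on $\R\setminus\{0\}$, as in the proof of
Theorem~\ref{th:exp}. So every subsequence has a further subsequence on
which the empirical law of all $n$ values of $h$ converges weakly to
\[
 F=\beta\delta_0+(1-\beta)G
 \qquad\text{with }G\in\cM\text{ and }\beta=\lim d/n\leq1/3 .
\]
This law is symmetric and has a strictly increasing distribution
function, and its third quartile $q$ is positive. Hence the sample
median tends to zero, and the three initial scales tend to
$q/\Phi^{-1}(0.75)$. The function $\rho$ is even, bounded and uniformly
continuous with $\rho(0)=0$. Therefore $s_a$, $s_b$ and $s$ converge to
the same positive limit.

The ratios of the scales thus tend to one uniformly over $V$. As
$\DO_V$ and $\SDO_V$ have the same numerators, the result holds for all
$y$ at once.
\end{proof}

\section*{References}
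\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brys, G., Hubert, M. and Rousseeuw, P.J. (2005). A robustification
of independent component analysis. {\it J. Chemometrics} 19.
\item Devroye, L. and King, J. (2011). Random hyperplane search trees in
high dimensions. arXiv:1106.0461.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical
projection pursuit. {\it Ann. Statist.} 12.
\item Donoho, D.L. (1982). Breakdown properties of multivariate location
estimators. Qualifying paper, Harvard University.
\item D\"umbgen, L. and Zerial, P. (2011). On low-dimensional projections
of high-dimensional distributions. arXiv:1107.0417.
\item Eldan, R. (2020). Taming correlations through entropy-efficient
measure decompositions with applications to mean-field approximation.
{\it Probab. Theory Related Fields} 176.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and
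minimum mean-square error in Gaussian channels.
{\it IEEE Trans. Inform. Theory} 51.
\item Hoeffding, W. (1948). A class of statistics with asymptotically
normal distribution. {\it Ann. Math. Statist.} 19.
\item Kent, J.T. and Tyler, D.E. (1991). Redescending M-estimates of
multivariate location and scatter. {\it Ann. Statist.} 19.
\item Lata{\l}a, R. (2006). Estimates of moments and tails of Gaussian
chaoses. {\it Ann. Probab.} 34.
\item McMullen, P. (1970). The maximum numbers of faces of a convex
polytope. {\it Mathematika} 17.
\item Montanari, A. (2008). Estimating random variables from random
sparse observations. {\it Eur. Trans. Telecommun.} 19.
\item Nguyen, H.H. and Vu, V.H. (2016). Normal vector of a random
hyperplane. arXiv:1604.04897.
\item Rousseeuw, P.J., Raymaekers, J. and Hubert, M. (2018). A measure of
directional outlyingness with applications to image data and video.
{\it J. Comput. Graph. Statist.} 27. arXiv:1608.05012.
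\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for
linear images of high-dimensional distributions.
{\it Int. Math. Res. Not.} 2015.
\item Stahel, W.A. (1981). {\it Robuste Sch\"atzungen: infinitesimale
Optimalit\"at und Sch\"atzungen von Kovarianzmatrizen}. PhD thesis,
ETH Z\"urich.
\item Wagner, U. (2006). On a geometric generalization of the upper bound
theorem. {\it Proc. 47th IEEE Symposium on Foundations of Computer
Science}.
\end{list}
\end{document}
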